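\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Deviations for Random Partial Sphere Coverings]{Large and Moderate Deviations for Random Partial Sphere Coverings in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 60D05, 60F10; Secondary 52C17}
\keywords{Large deviations, moderate deviations, high-dimensional probability, random covering, Widom--Rowlinson model}

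\begin{abstract}
Let $V_N$ be the proportion of $\Sp$ covered by $N$ independent uniform caps of measure $1/N$, where $d\to\infty$ with $N$. We prove a large deviation principle for $V_N$ whenever $(\log N)/d$ has a limit in $[0,\infty]$. The speed is $N/(1-N^{-2/d})$. The rate function is infinite above $1-e^{-1}$. Below this value it is given by a one-dimensional Gaussian variational problem, which we solve when $d\ll\log N$ and when $d\gg\log N$. If $d\to\infty$ and $d=O(\log N)$, we also find the logarithmic asymptotics of the lower tail at every scale between the standard deviation and one. This tail is Gaussian up to an explicit threshold and exponential beyond it.
\end{abstract}

\maketitle

\section{Introduction and main results}

How likely is it that random caps cover noticeably less, or noticeably more, of a high-dimensional sphere than they do on average? Write $\sigma$ for the uniform probability measure on $\Sp$ and $C(x)$ for the cap with center $x$ and measure $1/N$. For independent points $X_1,\dots,X_N$ with law $\sigma$, put
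\[
V_N:=\sigma\Big(\bigcup_{i=1}^N C(X_i)\Big),\qquad\text{so that}\qquad \E V_N=1-\Big(1-\frac1N\Big)^N\longrightarrow 1-e^{-1}.
\]

Hoehner and Kur \cite{HK1} proposed this model as a geometric version of the balls-into-bins problem and proved variance and concentration estimates for it. It is tied to the partial covering problem of Erd\H os, Few and Rogers \cite{EFR}: by \cite{HK2}, the value $1-e^{-1}$ is asymptotically optimal among antipodal configurations when $\log N=o(\sqrt d)$. Hoehner and Th\"ale \cite{HT} then proved a central limit theorem for $V_N$ when $d$ is at most a small multiple of $\log N$.

These results do not determine the tails of $V_N$. Large deviations are well understood for discrete occupancy problems \cite{DNW}, and have been studied for Boolean models in fixed dimension \cite{Hei}. In growing dimension, the bounded differences inequality gives $\PP(|V_N-\E V_N|\geq t)\le 2e^{-2Nt^2}$, but to our knowledge no sharp tail asymptotics were known. We determine them for fixed deviations, at every rate of growth of the dimension. In logarithmic dimension we also determine the lower tail at all smaller scales.

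The relevant parameter is the Euclidean norm $\rho_N$ of the barycenter of a cap $C(x)$. If $d\to\infty$, then by Lemma~\ref{lem:cap},
\[
\rho_N^2\sim 1-N^{-2/d}.
\]
Thus $\rho_N\to1$ for $d\ll\log N$, while $\rho_N^2\sim 2(\log N)/d\to0$ for $d\gg\log N$.

Let $G$ be a standard Gaussian variable, and put $P_\rho f(x):=\E f(\rho x+\sqrt{1-\rho^2}\,G)$. For $0<v\le 1-e^{-1}$ and $0<\rho\le1$, define
\[
I_\rho(v):=\rho^2\inf\big\{\E[f(G)\log f(G)]:\ f\ge0,\ \E f(G)=1,\ \E e^{-P_\rho f(G)}\ge 1-v\big\}.
\]
For $\rho=0$, define $I_0(v):=\tau/2$, where $\tau\geq0$ is the solution of
\[
L(\tau):=\E\exp\big(-e^{\sqrt\tau G-\tau/2}\big)=1-v.
\]

\begin{theorem}\label{thm:LDP}
Let $d=d(N)\to\infty$ and suppose that $\rho_N\to\rho\in[0,1]$. Then
\begin{align*}
\lim_{N\to\infty}\frac{\rho_N^2}{N}\log\PP(V_N\le v)&=-I_\rho(v)&&\text{for }0<v<1-e^{-1},\\
\lim_{N\to\infty}\frac{\rho_N^2}{N}\log\PP(V_N\ge v)&=-\infty&&\text{for }v>1-e^{-1}.
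\end{align*}
The function $I_\rho$ is continuous and decreases strictly from $\infty$ to $0$, and $I_\rho(1-e^{-1}-t)\sim et$ as $t\downarrow0$. For $\rho=1$ its graph is the curve
\begin{equation}\label{eq:I1}
v=1-\frac{a+b-1}{be^{a}},\qquad I_1(v)=a+\log b-ab,
\end{equation}
where $0<a\le1\le b$ and $ae^{-a}=be^{-b}$.
\end{theorem}

In particular, $V_N$ satisfies a large deviation principle with speed $N/\rho_N^2$ and rate function $I_\rho$, extended by $+\infty$ outside $(0,1-e^{-1}]$. For $d\gg\log N$ the result reads
\[
\log\PP\big(V_N\le 1-L(\tau)\big)\sim-\frac{\tau}{4}\,\frac{Nd}{\log N},\qquad\tau>0.
\]

The rate function is linear near the mean, whereas Gaussian fluctuations suggest a quadratic one. Our second theorem locates the change from one behavior to the other. Put
\[
t_N^*:=\frac{eN\var(V_N)}{\rho_N^2}.
\]

\begin{theorem}\label{thm:MDP}
Let $d=d(N)\to\infty$ with $d=O(\log N)$. Then $\sqrt{\var(V_N)}\ll t_N^*\ll1$. For every sequence $t=t_N$ with $\sqrt{\var(V_N)}\ll t\ll1$,
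\[
-\log\PP(V_N\le\E V_N-t)\sim
\begin{cases}
\dfrac{t^2}{2\var(V_N)}&\text{if }t\le t_N^*,\\[3mm]
\dfrac{eN}{\rho_N^2}\Big(t-\dfrac{t_N^*}{2}\Big)&\text{if }t\ge t_N^*.
\end{cases}
\]
If moreover $t=O(t_N^*)$, then $-\log\PP(V_N\ge\E V_N+t)\sim t^2/(2\var(V_N))$.
\end{theorem}

\begin{remark}
The constant in the assumption $d=O(\log N)$ is arbitrary. We do not treat moderate deviations for $d\gg\log N$, or the upper tail for $t_N^*\ll t\ll1$.
\end{remark}

We point out three features of these results. First, the analogy with balls and bins fails in the tails. The proportion of occupied bins has speed $N$ and a rate function which is finite and quadratic on both sides of the mean. For caps the rate function is one-sided and linear at the mean, and the speed can be much larger than $N$.

Second, Theorem~\ref{thm:MDP} gives the exact range in which the Gaussian approximation describes the lower tail on the logarithmic scale. Beyond $t_N^*$, the optimal exponent is attained by producing the excess $t-t_N^*$ through a slight drift of all centers towards one pole.

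Third, weighting configurations by $e^{-zNV_N}$ gives the penetrable sphere model of Widom and Rowlinson \cite{WR}. With $z=be^a$, the numbers in \eqref{eq:I1} satisfy $a=ze^{-b}$ and $b=ze^{-a}$. These are the equations for the coexisting gas and liquid densities in the mean-field theory of that model, whose critical point is $a=b=1$, $z=e$. So $N$ caps of measure $1/N$ have exactly the critical density. By Varadhan's lemma, Theorem~\ref{thm:LDP} shows that the mean-field free energy at this density is exact when $1\ll d\ll\log N$.

The proofs use the description of a change of measure by successive conditional densities, as in Dupuis and Ellis \cite{DE}. Under such a measure we factor the indicator of the uncovered set into a compensator and a martingale. An entropy bound forces the compensator to vary slowly on the sphere, while the martingale oscillates on a much shorter scale. The two are therefore almost orthogonal. The outcome is a mean-field approximation in the spirit of \cite{CD,Eld}. A functional of the same form occurs for the Wiener sausage \cite{BBH}, and the function $L$ is known from maxima of correlated Gaussian variables \cite{MY}.

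\section{Preliminaries}

Throughout, $d\to\infty$ and $N$ is large. We write
\[
m=d-1,\qquad p=1/N,\qquad U=1-V_N,\qquad q=\E U=(1-p)^N.
\]
Integrals, inner products and norms of functions on $\Sp$ refer to $\sigma$, and $\|\cdot\|=\|\cdot\|_2$. For $f\geq0$ let $\Ent f=\int f\log f-(\int f)\log\int f$. Let $Tf(y)$ be the average of $f$ over $C(y)$, and $S_\phi f(y)$ its average over the points at geodesic distance $\phi$ from $y$. Both operators are self-adjoint and Markov.

Let $Q$ be a law on $(\Sp)^N$ with finite relative entropy $H(Q)$ with respect to $\PP=\sigma^{\otimes N}$. We denote by $f_i$ the conditional density of $X_i$ given $X_1,\dots,X_{i-1}$ under $Q$. The chain rule and the data processing inequality give, for every event $B$,
\begin{equation}\label{eq:entropy}
H(Q)=\sum_{i=1}^N\E_Q\Ent f_i,\qquad \log\PP(B)\ge-\frac{H(Q)+\log2}{Q(B)}.
\end{equation}

We use three known results. The first is the rearrangement inequality of Baernstein and Taylor \cite{BT}. Here $f^*$ is the function equimeasurable with $f$ which is a nondecreasing function of the coordinate $x_1$.

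\begin{prop}\label{prop:BT}
For $f,g\ge0$ one has $\langle g,Tf\rangle\le\langle g^*,Tf^*\rangle$.
\end{prop}

Taking indicators for $g$ shows that $Tf^*$ majorizes $Tf$. Hence $\int\Phi(Tf)\le\int\Phi(Tf^*)$ for every density $f$ and every convex $\Phi$. The second result is the Bakry--\'Emery estimate for the heat semigroup on the sphere \cite[Chapter 5]{BGL}.

\begin{prop}\label{prop:BE}
For $f\geq0$ and $t\geq0$ one has $\Ent(e^{t\Delta}f)\le e^{-2(m-1)t}\Ent f$.
\end{prop}

Its Gaussian counterpart states that $P_\rho$ contracts entropy by the factor $\rho^2$. The third result is a consequence of \cite[Theorem 3.4]{Pin}.

\begin{prop}\label{prop:Pin}
Let $M$ be a martingale in a Hilbert space with $M_0=0$. Suppose that its increments have norm at most $a$, and that their conditional second moments have sum at most $b^2$. Then $\PP(\|M_N\|\ge\eps)\le2\exp(-\eps^2/(2b^2+2a\eps))$.
\end{prop}

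Let $\theta<\pi/2$ be the radius of $C(x)$. Let $\phi$ be the distance from $x$ to a uniform point of $C(x)$. Then $T=\E S_\phi$ and $\rho_N=\E\cos\phi$, and $T$ multiplies linear functions by $\rho_N$. The measure of a cap of radius $t$ is $F(t)=c_m\int_0^t\sin^{m-1}u\,du$, where $c_m\sim\sqrt{m/(2\pi)}$.

\begin{lemma}\label{lem:cap}
We have $F'(\theta)/p=m\rho_N/\sin\theta$ and $\E\cos^2\phi\le\rho_N^2+1/d$. Moreover, $d\rho_N^2\to\infty$ and $\rho_N^2\sim1-N^{-2/d}$.
\end{lemma}

\begin{proof}
Integrating the derivative of $\sin^m u$ over $[0,\theta]$ gives the first identity. Doing the same with $\sin^mu\cos u$ gives
\[
d\,\E\cos^2\phi=1+m\rho_N\cos\theta.
\]
Since $\cos\theta\le\rho_N$ and $\E\cos^2\phi\geq\rho_N^2$, this yields the second claim and also $m\rho_N(\rho_N-\cos\theta)\le1$. The variable $\sqrt d\,x_1$ is asymptotically Gaussian and $p\to0$, so $d\cos^2\theta\to\infty$. Hence $d\rho_N^2\to\infty$ and $\rho_N\sim\cos\theta$. Finally, the first identity gives
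\[
\log N=-m\log\sin\theta+\log(\sqrt m\rho_N)+O(1)\sim-m\log\sin\theta,
\]
and therefore $\cos^2\theta\sim1-N^{-2/d}$.
\end{proof}

The next lemma separates the two scales mentioned in the introduction. Put
\[
\delta:=(m\rho_N^2)^{-1/4}\to0,\qquad r:=\delta\sin\theta,\qquad S:=S_r,\qquad \eta:=\|S\one_{C(x)}\|^2/p.
\]
Note that $\eta\geq p$. Let $(y,y')$ be a uniformly random pair of points at distance $r$.

\begin{lemma}\label{lem:scales}
For every density $f$ and every $g\in L^2$,
\[
\E|Tf(y)-Tf(y')|\le\delta\rho_N\sqrt{2\Ent f},\qquad \E|Tg(y)-Tg(y')|^2\le\delta^2\|g\|^2.
\]
Moreover, $\eta\le2e^{-c/\delta}$ with an absolute constant $c>0$.
\end{lemma}

\begin{proof}
By convolution we may assume that $f$ and $g$ are smooth. Let $v$ be a uniform unit vector in $y^\perp$. Moving the cap and using Lemma~\ref{lem:cap}, we find
\[
\nabla Tf(y)=\frac{m\rho_N}{\sin\theta}\,\E_v\big[f(y\cos\theta+v\sin\theta)\,v\big].
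\]
Since $\E_v e^{\langle a,v\rangle}\le e^{|a|^2/(2m)}$, the variational formula for entropy bounds the norm of the last expectation by $(2D(y)S_\theta f(y)/m)^{1/2}$, where
\[
D:=S_\theta(f\log f)-S_\theta f\log S_\theta f,\qquad \int D\le\Ent f.
\]
With $g$ in place of $f$, the Cauchy--Schwarz inequality gives the bound $(S_\theta(g^2)(y)/m)^{1/2}$. Hence
\[
\|\nabla Tf\|_1\le\frac{\sqrt m\rho_N}{\sin\theta}\sqrt{2\Ent f},\qquad \|\nabla Tg\|\le\frac{\sqrt m}{\sin\theta}\|g\|.
\]
By the invariance of the geodesic flow, $\E|h(y)-h(y')|^j\le(r/\sqrt m)^j\|\nabla h\|_j^j$ for smooth $h$ and $j=1,2$. The first two claims follow.

Let $\Gamma(t)$ be the measure of the intersection of two of our caps with centers at distance $t$. The projection of a uniform point to a plane has a uniform direction, and its length exceeds $u$ with probability $(1-u^2)^{(m-1)/2}$. Therefore
\[
\Gamma(t)=\frac1\pi\int_{t/2}^{\theta}\Big(1-\frac{\cos^2\theta}{\cos^2u}\Big)^{(m-1)/2}du,\qquad 0\le t\le2\theta.
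\]
The integrand is log-concave, and hence so is $\Gamma$. Since $\Gamma(0)=p$ and $-\Gamma'(0)=F'(\theta)/(2\pi c_m)$, we obtain
\begin{equation}\label{eq:overlap}
\Gamma(t)\le p\exp\big(-c\sqrt m\rho_N\,t/\sin\theta\big).
\end{equation}
Now $\|S\one_{C(x)}\|^2$ is the mean of $\Gamma$ at the distance between two independent points, each uniform at distance $r$ from $x$. This distance is at least $r/2$, except with probability $e^{-m/8}$. The bound on $\eta$ follows.
\end{proof}

\section{Proof of Theorem \ref{thm:LDP}}

We first study the rate functions through their inverses. For $h\geq0$ let $\mathcal Y_\rho(h)$ be the following class of nonnegative random variables of mean one. If $\rho>0$, it consists of the variables $P_\rho f(G)$, where $f\geq0$, $\E f(G)=1$ and $\rho^2\E[f(G)\log f(G)]\le h$. If $\rho=0$, it consists of the variables $\int e^{sG-s^2/2}\mu(ds)$, where $\mu$ is a probability measure with $\int s^2\mu(ds)\le2h$. Put
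\[
\Upsilon_\rho(h):=\sup\{\E e^{-Y}:Y\in\mathcal Y_\rho(h)\}.
\]
We will repeatedly use the inequality
\begin{equation}\label{eq:psi}
\psi(x):=e^{-x}-1+x\ \le\ (1+x)\log(1+x)-x=:\ell(x),\qquad x\geq-1.
\end{equation}
It holds because both sides and their first derivatives vanish at $0$, and $\psi''\le\ell''$.

\begin{lemma}\label{lem:rate}
The function $\Upsilon_\rho$ is an increasing homeomorphism from $[0,\infty)$ onto $[e^{-1},1)$ with right derivative $e^{-1}$ at $0$. We have $I_\rho(v)=\Upsilon_\rho^{-1}(1-v)$, and \eqref{eq:I1} holds.
\end{lemma}

\begin{proof}
\emph{The case $\rho=0$.} Let $Y_\tau=e^{\sqrt\tau G-\tau/2}$. By It\^o's formula, $2L'(\tau)=\E[Y_\tau^2e^{-Y_\tau}]$. Thus $L$ increases strictly from $e^{-1}$ to $1$, and $2L'(0)=e^{-1}$.

We claim that $L$ is concave. Given $|\log Y_\tau|=\log x$, the variable $Y_\tau$ equals $x$ with probability $1/(1+x)$ and $1/x$ otherwise. So, with $w(x)=xe^{-x}$, the conditional mean of $Y_\tau^2e^{-Y_\tau}$ is
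\[
\frac{x}{1+x}\,w(x)+\frac1{1+x}\,w(1/x).
\]
This decreases for $x\geq1$, because $w(x)$ and $w(1/x)$ decrease and $w(x)\le w(1/x)$. The density of $|\log Y_\tau|$ is proportional to $\cosh(u/2)e^{-u^2/(2\tau)}$, so this variable increases stochastically with $\tau$. Hence $L'$ decreases.

Two applications of Jensen's inequality now give $\E e^{-Y}\le\int L(s^2)\mu(ds)\le L(2h)$ for $Y\in\mathcal Y_0(h)$, with equality for a point mass. Thus $\Upsilon_0(h)=L(2h)$.

\emph{Bounds for $\rho>0$.} Exponential functions $f$ show that $\Upsilon_\rho(h)\geq L(2h)$. Every $Y\in\mathcal Y_\rho(h)$ has $\E[Y\log Y]\le h$, so \eqref{eq:psi} gives $\Upsilon_\rho(h)\le(1+h)/e$. These bounds determine the behavior at $0$ and at $\infty$.

\emph{The case $0<\rho<1$.} Densities of bounded entropy form a weakly compact set, entropy is lower semicontinuous, and weak convergence of $f$ implies pointwise convergence of $P_\rho f$. Hence the supremum is attained, it is less than one, and $\Upsilon_\rho$ is right-continuous. Replacing $f$ by $(1-\eps)f+\eps$ proves left-continuity.

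Let $f$ be a maximizer, and choose a bounded $k$ with $fk\ne0$ and $\E(fk)(G)=0$. By strict convexity of $e^{-x}$ and injectivity of $P_\rho$, one of the densities $f(1\pm\eps k)$ gives a strictly larger value. Their entropies tend to that of $f$ as $\eps\to0$. So $\Upsilon_\rho$ is strictly increasing.

\emph{The case $\rho=1$.} Let $a<1<b$ satisfy $ae^{-a}=be^{-b}$, and put
\[
z=be^a=ae^b,\qquad \Lambda(x)=x\log(x/z)-x-ze^{-x}.
\]
Then $\Lambda'(a)=\Lambda'(b)=0$ and $\Lambda(a)=\Lambda(b)=-(ab+a+b)$. The logarithmic mean of $a$ and $b$ is one, so $ab<1$, and both points are strict local minima. As $\Lambda''$ has at most two zeros, the only other critical point is a maximum between them. Hence $a$ and $b$ are the global minima. For every $Y\geq0$ of mean one we get
\[
\E[Y\log Y]\ge(\log z-ab)+z\Big(\E e^{-Y}-\frac{a+b-1}{z}\Big).
\]
If $Y$ takes values in $\{a,b\}$, equality holds and the last bracket vanishes, since $ze^{-Y}=a+b-Y$. Thus $\Upsilon_1(\log z-ab)=(a+b-1)/z$, and $\Upsilon_1$ has a supporting line of slope $1/z$ at this point. As $b$ runs through $(1,\infty)$, the number $\log z-ab$ takes every positive value. So $\Upsilon_1$ is concave and strictly increasing, and \eqref{eq:I1} follows.
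\end{proof}

Let $\mathcal D_N(h)$ be the set of densities $f$ on $\Sp$ with $\rho_N^2\Ent f\le h$.

\begin{lemma}\label{lem:limit}
Suppose that $\rho_N\to\rho$, and let $h>0$. Then
\[
\lim_{N\to\infty}\sup_{f\in\mathcal D_N(h)}\int e^{-Tf}=\Upsilon_\rho(h),\qquad
\lim_{A\to\infty}\limsup_{N\to\infty}\sup_{f\in\mathcal D_N(h)}\int(Tf-A)_+=0.
\]
\end{lemma}

\begin{proof}
Let $f_N\in\mathcal D_N(h)$. We show that every subsequence has a further subsequence and some $Y\in\mathcal Y_\rho(h)$ for which
\begin{equation}\label{eq:sub}
\limsup\int\Phi(Tf_N)\le\E\Phi(Y)
\end{equation}
holds for $\Phi(x)=e^{-x}$ and for all $\Phi(x)=(x-A)_+$. This implies the second claim and the upper bound in the first.

If $\rho=1$, use $\Ent Tf_N\le\Ent f_N$. The functions $Tf_N$ are uniformly integrable, and any limit in distribution serves as $Y$.

Let $\rho<1$. By Proposition~\ref{prop:BT} we may assume that $f_N$ depends only on $x_1$. Let $X$ have density $f_N$, and let $X'$ be uniform in $C(X)$, so that $X'$ has density $Tf_N$. Let $\xi$ and $\xi'$ be their first coordinates multiplied by $\sqrt d$. Then
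\begin{equation}\label{eq:xi}
\xi'=\xi\cos\phi+\zeta\sin\phi\,\sqrt{1-\xi^2/d}.
\end{equation}
Here $\xi,\phi,\zeta$ are independent and $\zeta/\sqrt d$ is a coordinate of a uniform point of $\mathbb S^{m-1}$. In particular, $\zeta\to G$ in total variation.

For $0<a<1$ we have $\int e^{adx_1^2/2}\le(1-a)^{-1/2}$, and hence $a\E\xi^2\le2\Ent f_N-\log(1-a)$. So along a subsequence $\rho_N\xi$ converges in law to a variable $s$. If $\rho=0$, then $\E s^2\le2h$. If $\rho>0$, then lower semicontinuity shows that $s/\rho$ has relative entropy at most $h/\rho^2$ with respect to $G$.

By Lemma~\ref{lem:cap}, $\xi^2/d\to0$ and $\cos\phi/\rho_N\to1$ in probability. Therefore $\xi'$ converges in total variation to $s+\sqrt{1-\rho^2}\,G$, with independent summands. Let $Y$ be the density of this law with respect to the standard Gaussian law, evaluated at $G$. Then $Y\in\mathcal Y_\rho(h)$. Under $\sigma$ we also have $\sqrt d\,x_1\to G$ in total variation. Since $(u,w)\mapsto w\Phi(u/w)$ is Lipschitz, $\int\Phi(Tf_N)\to\E\Phi(Y)$. This proves \eqref{eq:sub}.

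For the lower bound, continuity of $\Upsilon_\rho$ allows an arbitrarily small loss in $h$. If $\rho>0$, truncation and smoothing reduce the supremum defining $\Upsilon_\rho$ to bounded Lipschitz $f$. Take $f_N$ proportional to $f(\sqrt d\,x_1)$. The entropies converge, and \eqref{eq:xi} gives $\int e^{-Tf_N}\to\E e^{-P_\rho f(G)}$.

If $\rho=0$, let $f_N$ be uniform on $\{\rho_N\sqrt d\,x_1\geq\sqrt{2h}\}$. Since $1\ll1/\rho_N\ll\sqrt d$, we have $\rho_N^2\Ent f_N\to h$ and $\rho_N\xi\to\sqrt{2h}$. The preceding argument gives $\int e^{-Tf_N}\to L(2h)$.
\end{proof}

We come to the mean-field approximation.

\begin{lemma}\label{lem:MF}
Suppose that $\rho_N\to\rho$, and let $Q=Q_N$ satisfy $H(Q)=O(N/\rho_N^2)$. With $\bar f=\frac1N\sum_if_i$, we have
\[
\E_Q\Big|U-\int e^{-T\bar f}\Big|\longrightarrow0.
\]
\end{lemma}

\begin{proof}
Fix $A>0$ and put $c_i=\min(1,A/Tf_i)$. Define random functions on the sphere by
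\begin{equation}\label{eq:M}
J_n=\prod_{i\le n}\big(1-c_i\one_{C(X_i)}\big),\qquad u_n=\prod_{i\le n}(1-pc_iTf_i),\qquad M_n=\frac{J_n}{u_n}-1.
\end{equation}
The conditional mean of $\one_{C(X_i)}$ given the past is $pTf_i$. So $M$ is a $Q$-martingale, and
\begin{equation}\label{eq:incr}
|M_n|\le C_A,\qquad |M_i-M_{i-1}|\le C_A(\one_{C(X_i)}+p).
\end{equation}
By orthogonality of increments and Lemma~\ref{lem:scales},
\[
\E_Q\|SM_N\|^2\le C_AN(p\eta+p^2)\longrightarrow0.
\]
Next, $|u_N(y)-u_N(y')|\le p\sum_i|Tf_i(y)-Tf_i(y')|$. Lemma~\ref{lem:scales} and \eqref{eq:entropy} give
\[
\E_Q\|u_N-Su_N\|_1\le\delta\rho_N\sqrt{2H(Q)/N}\longrightarrow0.
\]
Consequently
\[
\int J_N-\int u_N=\langle u_N-Su_N,M_N\rangle+\langle u_N,SM_N\rangle\longrightarrow0\quad\text{in }L^1(Q).
\]

It remains to remove the truncation. The function $J_N$ differs from the indicator of the uncovered set by at most $\sum_i(1-c_i)\one_{C(X_i)}$. Also $|u_N-e^{-T\bar f}|\le p\sum_i(Tf_i-A)_++C_Ap$. Both errors have expected integral at most
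\[
\frac1N\sum_i\E_Q\int(Tf_i-A)_++C_Ap.
\]
By Markov's inequality, the events $\{f_i\notin\mathcal D_N(h)\}$ contribute $O(1/h)$ to this sum. Apply Lemma~\ref{lem:limit} to the rest, and let $N$, $A$ and $h$ tend to infinity in this order.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LDP}]
The properties of $I_\rho$ are contained in Lemma~\ref{lem:rate}. Let $0<v<1-e^{-1}$ and $h>I_\rho(v)$. Lemma~\ref{lem:limit} provides $f_N\in\mathcal D_N(h)$ with $\liminf\int e^{-Tf_N}>1-v$. For $Q=(f_N\sigma)^{\otimes N}$, Lemma~\ref{lem:MF} gives $Q(V_N\le v)\to1$. By \eqref{eq:entropy},
\[
\liminf\frac{\rho_N^2}{N}\log\PP(V_N\le v)\geq-h.
\]

Conversely, let $Q=\PP(\,\cdot\mid V_N\le v)$, so that $H(Q)=-\log\PP(V_N\le v)=O(N/\rho_N^2)$. By Lemma~\ref{lem:MF}, $\int e^{-T\bar f}\geq1-v-o(1)$ with $Q$-probability tending to one. If $0<h<I_\rho(v)$, then Lemma~\ref{lem:limit} shows that $Q(\bar f\in\mathcal D_N(h))\to0$. By convexity of entropy,
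\[
\frac{\rho_N^2}{N}H(Q)\geq\rho_N^2\,\E_Q\Ent\bar f\geq h-o(1).
\]
This proves the first limit.

Finally, let $v>1-e^{-1}$, and suppose that $-\log\PP(V_N\geq v)=O(N/\rho_N^2)$ along a subsequence. Under the conditional law, $U\le1-v<e^{-1}$. But $\int e^{-T\bar f}\geq e^{-1}$ by Jensen's inequality. This contradicts Lemma~\ref{lem:MF}.
\end{proof}

\section{Proof of Theorem \ref{thm:MDP}}

In this section $d\to\infty$ and $d=O(\log N)$, so that $\liminf\rho_N>0$. Constants may depend on this lower limit. We first compare $T$ with a mixture of heat operators.

\begin{lemma}\label{lem:heat}
Let $\widetilde T:=\E\exp\big(-\frac{\log\cos\phi}{m-1}\Delta\big)$. Then $\|T-\widetilde T\|_{L^2\to L^2}\le1/m$, and $\Ent\widetilde Tf\le(\rho_N^2+1/d)\Ent f$ for all $f\geq0$.
\end{lemma}

\begin{proof}
The entropy bound follows from convexity, Proposition~\ref{prop:BE} and Lemma~\ref{lem:cap}. The eigenvalue $B(u)$ of $S_u$ on spherical harmonics of degree $k$ is a normalized Gegenbauer polynomial in $\cos u$. With $\lambda_k=k(k+m-1)$, it satisfies
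\[
B''+(m-1)\cot u\,B'+\lambda_kB=0,\qquad B(0)=1.
\]
It is a nonnegative combination of the functions $\cos ju$, so $|B''|\le|B''(0)|=\lambda_k/m$. Put $w(u)=(\cos u)^{-\lambda_k/(m-1)}$. On $[0,\pi/2)$ the differential equation gives
\[
|(Bw)'|=\frac{w\tan u}{m-1}|B''|\le\frac{w'}m.
\]
Integration yields $|B-1/w|\le1/m$. Now average over $u=\phi$.
\end{proof}

Let $K(x,y)=\sigma(C(x)\cap C(y))/p^2$ be the kernel of $T^2$. Then $0\le pK\le1$ and $\int K=1$, where integrals of functions of $K$ are taken in one variable. Put
\[
\Sigma:=\int K^2=\tr T^4,\qquad s:=\frac{\Sigma}{2N}.
\]

\begin{lemma}\label{lem:Sigma}
We have $\Sigma\to\infty$, $s\geq2^{-d}$ and $s\to0$. Furthermore,
\[
p\int K^3=o(\Sigma),\qquad\tr T^6=o(\Sigma),\qquad N\var(V_N)\sim e^{-2}s.
\]
\end{lemma}

\begin{proof}
Linear functions show that $\Sigma\geq d\rho_N^4\to\infty$. The support of $K(x,\cdot)$ has measure $F(2\theta)\le2^mp$, since $\sin2u\le2\sin u$ (as in \cite{HT}). By the Cauchy--Schwarz inequality, $p\Sigma\geq2^{-m}$.

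Fix $\eps>0$. By \eqref{eq:overlap}, the set $\{pK>\eps\}$ lies in a cap of radius $C_\eps\theta/\sqrt m$. Its measure is at most $(C'_\eps/\sqrt m)^mp$, so it contributes $o(\Sigma)$ to $\int K^2$. Hence $p\int K^3\le\eps\Sigma+o(\Sigma)$ and $\Sigma\le\eps/p+o(\Sigma)$. This gives $p\int K^3=o(\Sigma)$ and $s\to0$.

The eigenvalues $\mu_k=\E(\cos\phi)^{\lambda_k/(m-1)}$ of $\widetilde T$ decrease to zero. For small $\eps$, let $k\geq1$ be maximal with $\mu_k\geq\eps/2$. Since $\lambda_{2k}\le4\lambda_k$, Jensen's inequality gives $\mu_{2k}\geq\eps^4/16$. By Lemma~\ref{lem:heat}, the eigenvalues of $T$ in degrees above $k$ have modulus at most $\eps$, and those in degrees up to $2k$ are at least $\eps^4/32$.

The dimension $D_k$ of the harmonics of degree at most $k$ lies between $\binom{m+k}{m}$ and twice that number. Thus
\[
\frac{D_{2k}}{D_k}\geq\frac12\prod_{j=1}^m\frac{2k+j}{k+j}\geq\frac m4.
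\]
It follows that $\tr T^6\le\eps^2\Sigma+D_k\le(\eps^2+C_\eps/m)\Sigma$.

Finally, put $\xi=p^2(K-1)/(1-p)^2$. Then $\int\xi=0$ and $N|\xi|\le C$. Two points are both uncovered with probability $q^2(1+\xi)^N$, so
\[
\var(V_N)=q^2\binom N2\int\xi^2+O\Big(N^3\int|\xi|^3\Big)\sim\frac{e^{-2}\Sigma}{2N^2}.\qedhere
\]
\end{proof}

In the next two lemmas, $Q=Q_N$ is a law for which the functions $g_i:=f_i-1$ satisfy $|g_i|\le\alpha$, where $\alpha=\alpha_N$ is a bounded deterministic sequence. Constants may depend on $\sup_N\alpha_N$. We use the martingale \eqref{eq:M} with $A=1+\sup_N\alpha_N$. Then $c_i=1$, and $J_N$ is the indicator of the uncovered set. Put
\[
Z_i:=TM_{i-1},\qquad\bar g:=\frac1N\sum_ig_i,\qquad\mathcal E:=\frac1N\sum_i\E_Q\|g_i\|^2.
\]
The increments of $M$ are
\[
\Delta_i:=M_i-M_{i-1}=-w_i(\one_{C(X_i)}-pTf_i),\qquad w_i:=\frac{1+M_{i-1}}{1-pTf_i}.
\]
For a predictable function $h$, the variable $\langle h,\Delta_i\rangle$ is the conditionally centered version of $-pT(hw_i)(X_i)$. Since $f_i$ and $w_i$ are bounded,
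\begin{equation}\label{eq:weak}
\E_Q\langle h,\Delta_i\rangle^2\le Cp^2\,\E_Q\min_{c\in\R}\|T(hw_i)-c\|^2\le Cp^2\,\E_Q\|h\|^2.
\end{equation}
We write $o_1(a_N)$ and $O_1(a_N)$ for random variables whose norms in $L^1(Q)$ are $o(a_N)$ and $O(a_N)$.

\begin{lemma}\label{lem:Z}
Uniformly in $i$, we have $|Z_i|\le C$ and
\[
\E_Q\|Z_i\|^2\le Cs,\qquad\E_Q\big(\|TZ_i\|^2+\|Z_i\|_4^4\big)=o(s).
\]
If $\mathcal E\to0$, then $\frac1N\sum_i\|Z_i\|^2=s+o_1(s)$.
\end{lemma}

\begin{proof}
By \eqref{eq:incr}, $|Z_i|\le C$ and $|T\Delta_i|\le Cp(K(X_i,\cdot)+1)$. Hence $\|T\Delta_i\|^2\le Cp^2\Sigma$ and $\|T^2\Delta_i\|^2\le Cp^2\tr T^6$. Orthogonality of increments and Lemma~\ref{lem:Sigma} give both $L^2$ bounds. Rosenthal's inequality \cite[Theorem 2.12]{HH} bounds the fourth moment of a martingale by a constant times the second moment of its predictable variation plus the sum of the fourth moments of its increments. Thus, for every $y$,
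\[
\E_QZ_i(y)^4\le C(p\Sigma)^2+Cp^3\int(K+1)^4\le Cs^2+Cp^2\int K^3=o(s).
\]

For the last claim, write
\[
\|TM_n\|^2=2\sum_{i\le n}\langle TZ_i,\Delta_i\rangle+\sum_{i\le n}\|T\Delta_i\|^2.
\]
By \eqref{eq:weak}, the first sum has second moment $O(ps)=o(s^2)$. The second sum differs from its compensator by a variable with second moment $O(Np^4\Sigma^2)=o(s^2)$. To evaluate the compensator, consider the Hilbert seminorm defined by
\[
|h|_*^2:=\frac1{p^2\Sigma}\int\|T(h\one_{C(x)})\|^2\,\sigma(dx)=\frac1\Sigma\iint h(y)h(y')K(y,y')^2.
\]
Since $T\Delta_i=-T((1+M_{i-1})\one_{C(X_i)})+O(p)$, the conditional mean of $\|T\Delta_i\|^2$ equals
\[
p^2\Sigma\Big(|1+M_{i-1}|_*^2+O\big(\|g_i\|_1+\Sigma^{-1/2}\big)\Big).
\]
We have $|1|_*=1$. Averaging over $x$ shows that $|\one_{C(x)}|_*^2=p^2\Sigma^{-1}\int K^3=o(p)$. The kernel $K^2$ is nonnegative, so \eqref{eq:incr} and orthogonality give $\E_Q|M_i|_*^2=o(1)$. If $\mathcal E\to0$, we conclude that $\|TM_n\|^2=np^2\Sigma+o_1(s)$ uniformly in $n$. Now average over $n$.
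\end{proof}

The following refinement of Lemma~\ref{lem:MF} is accurate down to the scale $p\sqrt\Sigma$ of the standard deviation.

\begin{lemma}\label{lem:expand}
With $\psi$ as in \eqref{eq:psi},
\[
\frac Uq-1=\int\psi(T\bar g)-\frac1N\sum_i\langle g_i,Z_i\rangle+o_1(\mathcal E+\alpha s)+O_1(p\sqrt\Sigma).
\]
\end{lemma}

\begin{proof}
We have $U=\langle u_N,1+M_N\rangle$ and $u_N/q=e^{-T\bar g}+O(p)$. As $\int T\bar g=0$,
\[
\frac Uq-1=\int\psi(T\bar g)+\langle1,M_N\rangle-\langle T\bar g,M_N\rangle+\langle\psi(T\bar g),M_N\rangle+O(p).
\]
Since $Tw_i=1+Z_i+O(p)$, the first bound in \eqref{eq:weak} gives $\E_Q\langle1,M_N\rangle^2\le Cp^2\Sigma$. Next, with the predictable functions $h_j=\frac1N\sum_{i\le j}Tg_i$,
\[
\langle T\bar g,M_N\rangle-\frac1N\sum_i\langle g_i,Z_i\rangle=\sum_j\langle h_j,\Delta_j\rangle.
\]
By \eqref{eq:weak} this is $O_1(\sqrt{p\mathcal E})$, and $\sqrt{p\mathcal E}\le\mathcal E/\sqrt\Sigma+p\sqrt\Sigma$.

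It remains to bound $\langle\psi(T\bar g),M_N\rangle$. On bounded sets $|\psi'(x)|\le C|x|$. So Lemma~\ref{lem:scales} and the Cauchy--Schwarz inequality give
\[
\|\psi(T\bar g)-S\psi(T\bar g)\|_1\le C\delta\|\bar g\|^2.
\]
Also $0\le\psi(T\bar g)\le CT(\bar g^2)$. Put $W=(T((SM_N)^2))^{1/2}$, so that $T|SM_N|\le W\le C$. For every $\eps>0$ we obtain
\[
|\langle\psi(T\bar g),M_N\rangle|\le C\delta\|\bar g\|^2+C\int\bar g^2W\le C(\delta+\eps)\|\bar g\|^2+C\alpha^2\sigma(W>\eps).
\]

For fixed $y$, the number $W(y)$ is the norm of the martingale $SM_N$ in $L^2(C(y),\sigma/p)$. The squared norm of its $i$-th increment is at most
\[
C\,T\big((S\one_{C(X_i)})^2\big)(y)+Cp^2.
\]
This is at most $C\eta$. Its conditional mean is at most $Cp\eta$, because $f_i$ is bounded and $S\one_{C(x)}(x')$ is symmetric in $x$ and $x'$. Here $\eta\le2\exp(-cd^{1/4})$, so Proposition~\ref{prop:Pin} yields
\[
Q(W(y)>\eps)\le2\exp(-c_\eps/\sqrt\eta)=o(2^{-d})=o(s).
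\]
Since $\E_Q\|\bar g\|^2\le\mathcal E$ and $\eps$ is arbitrary, the proof is complete.
\end{proof}

We now show that the exponential moments satisfy the Gaussian bound up to the critical parameter $\rho_N^{-2}$.

\begin{lemma}\label{lem:mgf}
Let $\beta=\beta_N$ be a bounded real sequence with $\beta^2\Sigma\to\infty$ and $\limsup\beta\rho_N^2<1$. Then
\[
\Psi:=\frac1N\log\E\exp\big(\beta N(U/q-1)\big)\le(1+o(1))\frac{\beta^2s}2.
\]
\end{lemma}

\begin{proof}
Let $Q$ have density proportional to $e^{\beta NU/q}$. Moving one center changes $U$ by at most $p$, so $|\log f_i|\le|\beta|/q$. Thus the last two lemmas apply with $\alpha=C|\beta|$. We have $\Psi=\beta\,\E_Q(U/q-1)-H(Q)/N$. Put $v_i=-\beta Z_i$. Lemma~\ref{lem:expand}, the convexity of $\psi$ and \eqref{eq:entropy} give
\begin{equation}\label{eq:Psi}
\Psi\le\frac1N\sum_i\E_Q\Big[\beta_+\int\psi(Tg_i)+\int\big(g_iv_i-\ell(g_i)\big)\Big]+o(\mathcal E+\beta^2s).
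\end{equation}
Here we used that $|\beta|p\sqrt\Sigma=o(\beta^2s)$.

We estimate the bracket, omitting the index $i$. Fix $\eps>0$, smaller than half the uniform lower bound on the densities $f_i$, and put
\[
k:=g-v\one_{\{|v|\le\eps\}},\qquad R:=\|Tv\|^2+\|v\|_4^4.
\]
Then $1+k$ is bounded above and away from zero, so $\int\ell(k)$ is comparable to $\|k\|^2$. By Lemma~\ref{lem:Z}, $\E_QR=o(\beta^2s)$.

Where $|v|\le\eps$, Taylor's formula for $\ell$ at $k$ gives
\[
gv-\ell(g)=\tfrac12v^2-\ell(k)+O\big(|v|(k^2+v^2)\big).
\]
Where $|v|>\eps$, we have $g=k$ and $gv\le C_\eps v^4$. Therefore
\begin{equation}\label{eq:one}
\int\big(gv-\ell(g)\big)\le\tfrac12\|v\|^2-\int\ell(k)+C\eps\big(\|k\|^2+\|v\|^2\big)+C_\eps R.
\end{equation}

Since $\int g=0$, Lemma~\ref{lem:heat} gives
\[
\|Tg-\widetilde Tk\|^2+\Big(\int k\Big)^2\le C\|k\|^2/m^2+C_\eps R.
\]
By \eqref{eq:psi} and the same lemma,
\[
\int\psi(\widetilde Tk)\le\Ent(1+\widetilde Tk)+\ell\Big(\int k\Big)\le(\rho_N^2+1/d)\int\ell(k)+C\Big(\int k\Big)^2.
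\]
On bounded sets, $\psi(x)\le(1+\eps)\psi(x')+C_\eps(x-x')^2$. Hence
\begin{equation}\label{eq:two}
\int\psi(Tg)\le\big(\rho_N^2+\eps+o(1)\big)\int\ell(k)+C_\eps R.
\end{equation}

Recall that $\limsup\beta\rho_N^2<1$. For small $\eps$ and large $N$, \eqref{eq:one} and \eqref{eq:two} bound the bracket in \eqref{eq:Psi} by
\[
\big(\tfrac12+C\eps\big)\|v\|^2-c\|k\|^2+C_\eps R,
\]
with $c>0$ and $C$ independent of $\eps$. Now $\Psi\geq0$ by Jensen's inequality, and $\|g\|^2\le2\|k\|^2+2\|v\|^2$. So \eqref{eq:Psi} implies $\mathcal E=O(\beta^2s)$. In particular $\mathcal E\to0$, and the last part of Lemma~\ref{lem:Z} applies. Using \eqref{eq:Psi} once more, we get $\Psi\le(\frac12+C\eps+o(1))\beta^2s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:MDP}]
By Lemma~\ref{lem:Sigma}, $t_N^*\sim qs/\rho_N^2$ and $\sqrt{\var(V_N)}$ is of order $p\sqrt\Sigma$. This gives the first assertion.

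Put $z=t/q$ for the lower tail of $V_N$ and $z=-t/q$ for the upper tail. In both cases the event in question is $B_z=\{(U/q-1)/z\geq1\}$. Define
\[
\beta:=\min(z/s,\rho_N^{-2}),\qquad\mathcal J(z):=\beta z-\tfrac12\beta^2s.
\]
Our assumptions ensure that $\beta$ is bounded, $\beta^2\Sigma\to\infty$ and $p\sqrt\Sigma\ll|z|\ll1$. By Lemma~\ref{lem:Sigma}, the theorem asserts that $-\log\PP(B_z)\sim N\mathcal J(z)$. Note that $N\mathcal J(z)\to\infty$ and $\beta^2s\le\beta z\le2\mathcal J(z)$.

Chernoff's inequality and Lemma~\ref{lem:mgf}, applied with $(1-\eps)\beta$, give
\[
\log\PP(B_z)\le-(1-2\eps-o(1))N\mathcal J(z)
\]
for every $\eps\in(0,1)$. This is the upper bound.

For the lower bound, put $y:=z-\beta s\geq0$. If $y>0$, then $\beta=\rho_N^{-2}$ and $z\geq s$. Let $\zeta_0$ be the function $\sqrt d\,x_1$ truncated at the levels $\pm|z|^{-1/4}$, and put $\zeta:=\sqrt{2y}\,\zeta_0/\rho_N$. Since $\|\zeta_0-\sqrt d\,x_1\|\to0$,
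\[
\int\zeta=0,\qquad\|\zeta\|_\infty\to0,\qquad\tfrac12\|\zeta\|^2=(1+o(1))\beta y,\qquad\tfrac12\|T\zeta\|^2=(1+o(1))y.
\]
Define $Q$ recursively by
\[
v_i:=-\beta Z_i,\qquad\hat v_i:=v_i\one_{\{|v_i|\le1/4\}},\qquad g_i:=\zeta+\hat v_i-\int\hat v_i.
\]
This is possible because $Z_i$ depends only on the earlier points and densities. We have $|g_i|\le3/4$. Hence $|Z_i|\le C$, and therefore also $|g_i|\le C|\beta|$. By Lemma~\ref{lem:Z},
\begin{equation}\label{eq:approx}
\E_Q\|g_i-\zeta-v_i\|^2+\E_Q\|Tg_i-T\zeta\|^2=o(\beta^2s),
\end{equation}
and $\mathcal E=O(\beta z)\to0$.

It follows from \eqref{eq:approx} that $\int\psi(T\bar g)=y+o_1(|z|)$. By \eqref{eq:weak}, $\E_Q\langle\zeta,Z_i\rangle^2\le Cpy=o(z^2)$. So \eqref{eq:approx} and Lemma~\ref{lem:Z} give
\[
-\frac1N\sum_i\langle g_i,Z_i\rangle=\beta s+o_1(|z|).
\]
Lemma~\ref{lem:expand} now shows that $U/q-1=z+o_1(|z|)$.

To bound the entropy, use $\ell(g_i)\le g_i^2/2+C|g_i|^3$. Since $\|\zeta\|_\infty\to0$ and $\|v_i\|_3^3\le\|v_i\|\,\|v_i\|_4^2$, Lemma~\ref{lem:Z} gives $\E_Q\|g_i\|_3^3=o(\beta z)$. Also $\E_Q\langle\zeta,v_i\rangle=0$, because $M$ is a martingale. Thus
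\[
\frac{H(Q)}N\le\beta y+\tfrac12\beta^2s+o(\beta z)=(1+o(1))\mathcal J(z).
\]

Apply this construction with $(1+\eps)z$ in place of $z$. Then $Q(B_z)\to1$, and $\mathcal J((1+\eps)z)\le(1+\eps)^2\mathcal J(z)$. By \eqref{eq:entropy},
\[
\log\PP(B_z)\geq-\big((1+\eps)^2+o(1)\big)N\mathcal J(z).
\]
Letting $\eps\to0$ finishes the proof.
\end{proof}

\end{document}
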